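# The Worst-Case Number of Questions for a Diverse Top-k Set

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An interactive diverse top-k query learns a user's linear utility function from comparisons of two database tuples. It returns the best $k$ tuples that meet a lower and an upper quota in every group. With two scoring attributes and $n$ tuples, $\Theta(\log n)$ questions are necessary and sufficient. We determine the worst case for every fixed number $d\ge3$ of scoring attributes, assuming that answers are error-free and that the groups are disjoint but arbitrarily many. It is governed by the exponent $\alpha=(d-2)/(2d-2)$.

We begin with integer attributes that admit $W$ possible value combinations. The exact answer can be found with $O(\min\{n,W^\alpha\})$ questions. This is optimal, even among randomized algorithms, whenever each attribute has at least $W^{1/(2d-2)}$ values. Under the same condition, these bounds also settle the cost of ranking the entire dataset. We then allow real attributes in $(0,1]$ and a utility loss of $\varepsilon$ per returned tuple. Here $\Omega(\varepsilon^{-\alpha})$ questions are necessary, and $O(\varepsilon^{-\alpha}\log(1/\varepsilon))$ suffice regardless of $n$, $k$ and the number of groups. The upper bounds hold for every matroid constraint.

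## 1 INTRODUCTION

Suppose that a foundation awards $k$ scholarships, with a minimum and a maximum for each school. Its director weighs grades, test scores and financial need, but cannot state the weights. She can say which of two applicants she prefers. A database system should therefore find her best admissible list from a few such comparisons.

This task was formalized in [1] as problem *Interactive Learning for Diverse Top-k Set (IDT)*. That work proves an $\Omega(\log n)$ lower bound and matches it for two scoring attributes. For fixed $d\ge 3$ it gives an expected $O(\log n)$ bound. The proof of that bound assumes that no ranking of the tuples is more than a constant factor likelier than the average ranking, which is a strong condition on the dataset.

Without such a condition, sublinear bounds need either limited precision in the data or some tolerance in the output [16, 18]. For a single best tuple, either one makes the cost polylogarithmic [7, 18, 24]. Does this remain true under diversity constraints? And does asking only for a diverse top-k set save anything over learning the full ranking, as [1] intends?

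We show that the cost becomes polynomial, and we find its exponent,

$$\alpha=\frac{d-2}{2d-2}.$$

For example, let each attribute take $N$ values. The optimal worst-case number of questions is $\Theta(N^{3/4})$ for three attributes and $\Theta(N^{4/3})$ for four. In both cases the full ranking costs the same, up to a constant factor.

**Table 1: Worst-case number of questions (fixed $d\ge3$, any number of disjoint groups)**

| Goal | Lower bound | Upper bound |
|---|---|---|
| Exact set or full ranking, integer domain of size $W$ | $\Omega(\min\{n,W^\alpha\})$ on balanced domains | $O(\min\{n,W^\alpha\})$ |
| Average regret $\varepsilon$ | $\Omega(\varepsilon^{-\alpha})$ | $O(\varepsilon^{-\alpha}\log(1/\varepsilon))$ |
| Regret ratio $\varepsilon$ | $\Omega(\varepsilon^{-\alpha})$, with $k=\Theta(\varepsilon^{-\alpha})$ | $O(\varepsilon^{-\alpha}\log^3(k/\varepsilon))$ |

**Contributions.** We prove the following.

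- We determine the exact problem's complexity on balanced integer domains up to a constant factor (Corollary 4.5). A domain is balanced if every attribute has at least $W^{1/(2d-2)}$ values. To our knowledge, the best earlier bounds for unrestricted groups were $O(n)$ from above and polylogarithmic in $W$ from below.
- The underlying geometric fact is that any linear ranking of any subset of the domain is forced by $O(W^\alpha)$ of its comparisons (Theorem 4.4).
- We determine the exponent of the approximate problem (Corollary 5.5). We also give a bound of $O(d^4\varepsilon^{-1/2}\log(d/\varepsilon))$ for average regret, with a constant independent of $d$.
- On real-valued data, an exact algorithm can need $\Omega(n)$ questions for a constant fraction of all users (Theorem 3.4). So the assumption behind the logarithmic bound of [1] cannot be dropped.

Section 2 reviews earlier work. Section 3 states the problem and proves the lower bounds. Sections 4 and 5 treat integer and real data, and Section 6 concludes.

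## 2 RELATED WORK

**Interactive Search.** Nanongkai et al. [22] find one near-best tuple by showing artificial tuples, and Xie et al. [23] restrict the questions to real ones. Zhang et al. [24] achieve regret $\varepsilon$ with $O(d\log^2(d/\varepsilon)\log n)$ real comparisons. They build on the inference technique of Kane et al. [18], which labels points of bounded bit length by a halfspace with polylogarithmically many queries in fixed dimension. Cohen-Addad et al. [7] adapt it to linear optimization and reduce optimization to certification.

These results locate one maximum or one threshold, whereas a diversity constraint has a threshold in every group. Our lower bounds use many groups. If a question may compare two *pairs* of tuples, the cost on integer data is again polylogarithmic [17].

**Active Ranking.** Fredman's theorem [11] sorts under a linear utility with $O(n+d\log n)$ comparisons. Jamieson and Nowak [16] study a uniformly random ranking, and their analysis underlies that of [1]. Bodini [5] recently showed that their algorithm costs about $d^{3/2}\log n$ in a spherical random model. Linear worst-case lower bounds appear in [16, 18]. Like Dasgupta's example [8], they place hyperplanes in convex position, and they do not restrict the precision of the data. We use the same idea and optimize it under a precision constraint.

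**Borrowed Tools.** Our question strategy is that of Moshkov [21] and Hegedüs [15], combined with Helly's theorem, which Alon et al. [2] also apply to majorities of geometric rankings. Lemma 4.2 is a lattice-free form of Andrews's theorem [3]. To our recollection it goes back to Konyagin and Sevast'yanov [20], and we include a proof without claiming the statement. Lemma 5.1 is the pigeonhole argument of [18, 24]. Our contributions are the certificates of Theorem 4.4 and Lemma 5.3 and the instances that match them.

## 3 PROBLEM DEFINITION

### 3.1 Problem IDT

**Data and Utility.** The dataset has at most $n$ tuples. Each has a vector $p\in(0,1]^d$ of scoring attributes. The user has an unknown vector $u$ in the simplex $\mathcal U=\{u\ge0:\sum_i u[i]=1\}$. The utility of $p$ is $u\cdot p$, and $f_u(S)=\sum_{p\in S}u\cdot p$.

An *integer domain* lets attribute $i$ take the values $1,\dots,N_i$ before normalization. Its size is $W=\prod_iN_i$. It is *balanced* if $N_i\ge W^{1/(2d-2)}$ for all $i$, as happens when all $N_i$ are equal. Rescaling attributes only reparametrizes $u$, so on such domains we use integer coordinates and unnormalized utility vectors.

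**Diversity Model.** The tuples are partitioned into groups $G_j$ with quotas $l_j\le b_j$. A set $S$ is *feasible* if $|S|=k$ and $l_j\le|S\cap G_j|\le b_j$ for every $j$. We assume that a feasible set exists. A feasible set $S^*$ that maximizes $f_u$ is a *diverse top-k set*.

**Questions.** A question shows two tuples with different scoring vectors, and the user names the one of higher utility. We assume that different scoring vectors never tie. A user who breaks ties lexicographically is covered too, because she answers like arbitrarily close vectors without ties.

**Problem 1 (Exact IDT [1]).** *Find a diverse top-k set with as few questions as possible.*

**Problem 2 (Approximate IDT).** *Given $0<\varepsilon\le1/2$, find a feasible $S$ whose loss $f_u(S^*)-f_u(S)$ is at most $\varepsilon k$ (average regret $\varepsilon$), or at most $\varepsilon f_u(S^*)$ (regret ratio $\varepsilon$).*

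An output that meets the goal at hand is *acceptable*. Since $f_u(S^*)\le k$, the ratio goal is the stricter one. Unless stated otherwise, $d\ge3$ is fixed and hidden constants depend only on $d$.

### 3.2 Problem Characteristics

A *ranking* is an order of the distinct scoring vectors, best first, induced by some $u$ without ties. Tuples with equal vectors are ordered by a fixed rule. Rankings correspond to the cells cut out of $\mathcal U$ by the hyperplanes $u\cdot(p-q)=0$. Hence $n$ vectors have at most $n^{2d}$ rankings.

**Lemma 3.1.** *Every ranking $\sigma$ has a feasible set $S_\sigma$ with the following property. For every feasible $S$ and every $i$, the $i$-th tuple of $S_\sigma$ comes no later in $\sigma$ than the $i$-th tuple of $S$.*

*Proof.* The feasible sets are the bases of a matroid (see also [10]). Indeed, let $S,S'$ be feasible and let $p\in S\setminus S'$ lie in $G_j$. If $S'\setminus S$ meets $G_j$, swap $p$ within $G_j$. Otherwise $|S\cap G_j|>|S'\cap G_j|\ge l_j$, so some group $G_h$ has $|S\cap G_h|<|S'\cap G_h|\le b_h$. Swap $p$ for a tuple of $(S'\setminus S)\cap G_h$.

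Gale's theorem [12] says that the greedy basis of a matroid has the stated property. □

Thus the ranking determines a diverse top-k set. Our upper bounds use nothing else about the constraint, so they hold for the bases of any matroid.

Some such restriction is necessary. Take the vectors $(1,1)$, $(0.9,0.6)$, $(0.5,0.4)$, $(0.2,0.2)$, with sensitive values $AX$, $AY$, $BX$, $BY$. Require exactly one tuple with each of the values $A,B,X,Y$, so that the groups overlap. All users give the same answers. Yet the two feasible sets have attribute sums $(1.2,1.2)$ and $(1.4,1.0)$, so no algorithm is exact for all users.

### 3.3 Lower Bounds

Both constructions have $m$ groups $\{a_j,a_j+w_j\}$, all quotas equal to one, and $k=m$. The lower bounds apply to randomized algorithms that give each user an acceptable output with probability at least $2/3$.

**Lemma 3.2.** *Let $u^0,\dots,u^m$ be users. Suppose that, for each $j\ge1$, user $u^j$ differs from $u^0$ only on the question inside group $j$, and no output is acceptable to both. Then any algorithm asks $u^0$ at least $m/3$ questions in expectation.*

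*Proof.* Run the algorithm on $u^0$ and $u^j$ with the same random bits. The runs coincide unless the question inside group $j$ is asked. The output is acceptable to $u^0$ with probability at least $2/3$ in the first run and at most $1/3$ in the second. So that question is asked with probability at least $1/3$. Sum over $j$. □

We use one fact from number theory. For fixed $s\ge1$, the unit sphere in $\mathbb R^{s+1}$ contains $\Omega(H^s)$ distinct points $y/q$ with $y\in\mathbb Z^{s+1}$ and integer $1\le q\le H$. For $s=1$ this is the classical count of Pythagorean triples; for general $s$ see [6, 14, 19].

**Theorem 3.3.** *For every $n\ge2$ and every balanced domain of sufficiently large size $W$, there is an instance of Problem 1 that requires $\Omega(\min\{n,W^\alpha\})$ questions in expectation.*

*Proof.* Put

$$H=\left\lfloor\frac{W^{1/(2d-2)}}{125d}\right\rfloor,\qquad L_i=\left\lfloor\frac{N_i}{25dH}\right\rfloor,\qquad M_1=1,\qquad M_{i+1}=L_iM_i.$$

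Balance gives $L_i\ge5$. Both $H^{d-2}$ and $M_{d+1}\ge W/(50dH)^d$ are $\Omega(W^\alpha)$. We can therefore choose $m=\Omega(\min\{n,W^\alpha\})$, with $m\le\min\{n/2,M_{d+1}\}$, and distinct unit vectors $\theta_j=y_j/q_j\in\mathbb R^{d-1}$ for $j=1,\dots,m$. Here $y_j$ is integral and $1\le q_j\le H$.

*Users.* For $x\in\mathbb R^{d-1}$ with $\|x\|\le2$, define $u$ by $u[1]=1$ and $u[i+1]=L_iu[i]-x[i]$. Then

$$u[i]=M_i\Big(1-\sum_{h<i}\frac{x[h]}{M_{h+1}}\Big).$$

The sum has absolute value at most $2\sum_{h\ge1}5^{-h}=1/2$. Hence $u$ is positive and $\lambda:=u[d]/M_d\ge1/2$. For $i<d$,

$$|u[i]-\lambda M_i|\le2M_i\sum_{h=i}^{d-1}\frac1{M_{h+1}}\le\frac3{L_i}.\tag{1}$$

*Tuples.* Let $a_j$ list the mixed-radix digits of $20dHj$. That is, $\sum_iM_ia_j[i]=20dHj$, with $0\le a_j[i]<L_i$ for $i<d$. By (1),

$$|u\cdot a_j-20dHj\lambda|\le3d.$$

With $e_i$ the standard basis vectors, put

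$$w_j=q_je_1+\sum_{i<d}y_j[i]\,(L_ie_i-e_{i+1}).$$

Then $u\cdot w_j=q_j(1+x\cdot\theta_j)$, which has absolute value at most $3H$. We have $20dH\lambda\ge10dH>2(3d+3H)$. So every one of these users ranks both tuples of group $j+1$ above both tuples of group $j$.

Let $u^0$ correspond to $x=0$, and let $u^j$ correspond to $x=-(1+\xi)\theta_j$ for a small $\xi>0$. Then $u^0\cdot w_h>0$ for all $h$. Since the $\theta_h$ are distinct unit vectors, $u^j\cdot w_h<0$ for $h=j$ and $u^j\cdot w_h>0$ otherwise. Lemma 3.2 applies.

*Range.* We have $|w_j[i]|\le2HL_i$ and $0\le a_j[i]\le20dHL_i$, where the case $i=d$ uses $m\le M_{d+1}$. Coordinate $i$ thus lies in an interval of at most $25dHL_i\le N_i$ integers. A common translation moves the tuples into the domain and changes neither the answers nor the optimal sets. □

**Theorem 3.4.** *Either version of Problem 2 requires $\Omega(\varepsilon^{-\alpha})$ questions on an instance with $k=\Theta(\varepsilon^{-\alpha})$. On real-valued data, Problem 1 requires $\Omega(n)$ questions. Both bounds hold for every user in a set of constant relative volume in $\mathcal U$.*

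*Proof.* The unit sphere of the hyperplane $\sum_ix[i]=0$ has dimension $d-2$. By a packing argument, it contains $\theta_1,\dots,\theta_m$ with $\theta_h\cdot\theta_j\le1-2\gamma$ for $h\ne j$, where $\gamma=\Omega(m^{-2/(d-2)})$ and $\gamma\le1/4$. Let $\mathbf 1$ be the all-ones vector, $r=1/(2d)$ and $s=1/(20m)$. Put

$$a_j=\Big(\frac12+\frac j{4m}\Big)\mathbf 1,\qquad w_j=s\big((1-\gamma)r\mathbf 1-\theta_j\big).$$

All tuples lie in $[0.4,0.85]^d$. Consider the users $u=\mathbf 1/d+x$ with $x$ in the hyperplane and $\|x\|\le r$. They satisfy

$$u\cdot w_j=s\big((1-\gamma)r-x\cdot\theta_j\big)\in[-s,s],$$

so they all rank the groups in the same order.

Let $u^0$ be any user with $\|x\|\le r/2$, and let $u^j$ have $x=r\theta_j$. Then $u^0\cdot w_h\ge s\gamma r$ for all $h$. Also $u^j\cdot w_h\ge s\gamma r$ for $h\ne j$, while $u^j\cdot w_j=-s\gamma r$.

Every output therefore loses at least $s\gamma r$ for $u^0$ or for $u^j$. For Problem 1, apply Lemma 3.2 with $m=\lfloor n/2\rfloor$. For Problem 2, note that

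$$s\gamma r/k=\Omega(m^{-2-2/(d-2)})=\Omega(m^{-1/\alpha}).$$

This exceeds $\varepsilon$ for a suitable $m=\Theta(\varepsilon^{-\alpha})$ when $\varepsilon$ is small, and Lemma 3.2 applies again. □

## 4 INTEGER CASE OF IDT

A *certificate* for a ranking $\sigma$ is a set of questions, together with an output that is acceptable to every user who answers those questions as $\sigma$ does. We first turn small certificates into an algorithm. We then construct them for integer data.

### 4.1 Algorithm MCIA

The majority-certificate interactive algorithm *MCIA* maintains the set $\mathcal V$ of rankings consistent with all answers. It works in phases.

**Algorithm 1: One phase of *MCIA***

1. For every question, fix a *prediction*: an answer given by at least half of $\mathcal V$.
2. If the predictions form a ranking, let $Q$ be the questions of its certificate. Otherwise, let $Q$ be at most $d$ questions whose predictions no user can give together.
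3. (*Tuple Selection*) Ask the unasked question in $Q$ whose prediction is contradicted by the most rankings now in $\mathcal V$.
4. (*Information Maintenance*) Delete the rankings that disagree with the answer. If the prediction was wrong, begin a new phase.
5. (*Stopping Condition*) If all predictions in $Q$ are confirmed, return the certificate's output. Otherwise go to step 3.

**Lemma 4.1.** *Suppose that there are at most $n$ distinct scoring vectors and that every ranking has a certificate with at most $t$ questions, where $t\ge\max\{4,d\}$. Then* MCIA *returns an acceptable output after at most $t\,(1+2d\log n/\log t)$ questions.*

*Proof.* Each prediction defines a convex subset of the relative interior of $\mathcal U$, which has dimension $d-1$. If the predictions do not form a ranking, these subsets have empty intersection. By Helly's theorem, so do at most $d$ of them. Thus step 2 is possible. In that case some prediction in $Q$ must fail, so any returned output is acceptable.

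Consider a phase that starts with $R$ rankings and fails at its $j$-th question. Let $x_i$ count the rankings that contradict the $i$-th prediction when it is tested. The selection rule gives $x_1\ge\dots\ge x_j$, and the sets counted are disjoint. Hence the $x_j$ surviving rankings number at most $R/j$. They also number at most $R/2$, by step 1.

The phase therefore reduces $\log_2|\mathcal V|$ by at least $\log_2\max\{2,j\}$ at a cost of $j$ questions. For $j\le t$ and $t\ge4$, the ratio of cost to reduction is at most $t/\log_2t$. Initially $\log_2|\mathcal V|\le2d\log_2n$. The final phase costs at most $t$. □

### 4.2 Certificates on Integer Data

We use the following standard facts of convex geometry [13].

- A convex body $E=-E$ has a linear image between two concentric balls of radius ratio $O(1)$ (John). Consequently $\mathrm{vol}(E)\,\mathrm{vol}(E^\circ)=\Omega(1)$, where $E^\circ$ is the polar body.
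- Every convex body $\Gamma$ satisfies $\mathrm{vol}(\Gamma-\Gamma)=O(\mathrm{vol}\,\Gamma)$ (Rogers–Shephard).
- A convex body $K=-K$ in $\mathbb R^d$ with at most $T$ points of a lattice $\Lambda$ has volume at most $2^dT\det\Lambda$ (van der Corput).

**Lemma 4.2.** *Fix $s\ge2$. Let $\Pi\subseteq[-1,1]^s$ be an $s$-dimensional polytope with $m$ vertices. If every $s$-dimensional simplex spanned by its vertices has volume at least $\tau$, then $m=O(\tau^{-(s-1)/(s+1)})$.*

*Proof.* Fix a vertex $x$. The polyhedron $\{w:w\cdot(x-y)\ge1\text{ for all vertices }y\ne x\}$ is nonempty and contains no line. Let $w$ be one of its vertices, and put

$$\Gamma=\{z\in\Pi:w\cdot(x-z)\le1\}.$$

The tight constraints at $w$ give $s$ vertices that span a full simplex with $x$ inside $\Gamma$. So $V_x:=\mathrm{vol}\,\Gamma\ge\tau$.

Every other vertex lies on or beyond the hyperplane $w\cdot(x-z)=1$. Hence $\Gamma$ is a pyramid with apex $x$, and the rays from $x$ through its base cover $\Pi$. Let $h_x$ be the minimum width of $\Gamma$.

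*Surface area.* Let $\Gamma'=\{z\in\Pi:w\cdot(x-z)\le1/3\}$, a copy of $\Gamma$ scaled by $1/3$. Any convex combination of vertices that lies in $\Gamma'$ gives $x$ weight at least $2/3$. So the sets $\Gamma'$ of different vertices are disjoint.

The lateral surface of $\Gamma'$ lies in the boundary of $\Pi$. Its orthogonal projection covers the base, so it makes up at least half of the surface of $\Gamma'$. A convex body of volume $V$ and width $h$ has surface area at least $V/h$. Since $\Pi$ has surface area $O(1)$,

$$\sum_xV_x/h_x=O(1).\tag{2}$$

*Normal cones.* Let $E=\Gamma-\Gamma$. It contains the ball of radius $h_x$, so $E^\circ$ lies in the ball of radius $1/h_x$. Also $w\in E^\circ$, because $z\mapsto w\cdot z$ varies by $1$ over $\Gamma$.

For $g\in E^\circ$ and $z$ in the base of $\Gamma$, we have $(w+g)\cdot(x-z)\ge1-1=0$. Thus $w+E^\circ$ lies in the normal cone of $\Pi$ at $x$, and also in the ball of radius $2/h_x$. The part of that cone inside the unit ball has volume at least $(h_x/2)^s\,\mathrm{vol}(E^\circ)=\Omega(h_x^s/V_x)$. Normal cones have disjoint interiors, so

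$$\sum_xh_x^s/V_x=O(1).\tag{3}$$

By Markov's inequality, some vertex has both its terms in (2) and (3) of size $O(1/m)$. For this vertex,

$$\tau^{s-1}\le V_x^{s-1}=(V_x/h_x)^s\,(h_x^s/V_x)=O(m^{-(s+1)}).\qquad\square$$

**Lemma 4.3.** *Fix $d\ge2$. Let $K=-K$ be a compact convex set in $\mathbb R^d$ with at most $T$ points of a full-rank lattice $\Lambda$. A pointed cone generated by points of $K\cap\Lambda$ has $O(T^{(d-2)/d})$ extreme rays.*

*Proof.* We use induction on $d$. In dimension at most two there are at most two extreme rays. Let $X\subseteq K\cap\Lambda$ contain one generator of each extreme ray.

A subset of $X$ that does not span $\mathbb R^d$ has size $O(T^{(d-2)/d})$. This follows from the induction hypothesis applied within its span, since $(d-2)/d$ increases with $d$. So assume that $X$ spans $\mathbb R^d$.

After a linear map, $K\subseteq[-1,1]^d$ and $\mathrm{vol}\,K=\Omega(1)$. Then $\det\Lambda=\Omega(1/T)$. Split $X$ into $2d$ classes according to a facet of the cube that contains $v/\|v\|_\infty$. It remains to bound a class that spans $\mathbb R^d$.

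The points $v/\|v\|_\infty$ of such a class are the vertices of a $(d-1)$-dimensional polytope in that facet. A full simplex on these vertices has volume

$$\frac{|\det(v_1,\dots,v_d)|}{(d-1)!\,\prod_i\|v_i\|_\infty}\ge\frac{\det\Lambda}{(d-1)!}=\Omega(1/T).$$

Apply Lemma 4.2 with $s=d-1$. □

A ranking now faces two limits. It has room for only a few large gaps between consecutive tuples. Its small gaps come from a thin slab of the lattice, where few vectors can be extreme.

**Theorem 4.4.** *Every ranking $\sigma$ of a subset of an integer domain of size $W$ has $O(W^\alpha)$ questions whose answers force the whole of $\sigma$.*

*Proof.* Let $\sigma=(p_1,p_2,\dots)$ and $v_i=p_i-p_{i+1}$. The cell of $\sigma$ is open, so we can choose an inducing vector $u$ with rationally independent coordinates. Distinct lattice points then have distinct utilities. Put

$$A=\{v\in\mathbb Z^d:|v[h]|\le N_h\text{ for all }h,\ u\cdot v>0\},\qquad T=\lceil W^{d/(2d-2)}\rceil.$$

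Every $v_i$ belongs to $A$, and $T\le W\le|A|$. Let $A_T$ consist of the $T$ vectors of $A$ with the smallest utilities, and let $\delta$ be the largest of those utilities. Call $v_i$ *narrow* if $v_i\in A_T$, and *wide* otherwise.

If $v_i$ is wide, the $T$ points of $p_{i+1}+A_T$ have utilities strictly between those of $p_{i+1}$ and $p_i$. These sets are disjoint for different $i$. They all lie in the box $\prod_h[1-N_h,2N_h]$, which has $3^dW$ lattice points. So at most $3^dW/T=O(W^\alpha)$ indices are wide.

The narrow vectors lie in the symmetric convex set

$$K=\{x:|x[h]|\le N_h\text{ for all }h,\ |u\cdot x|\le\delta\},$$

which has exactly $2T+1$ lattice points. They generate a pointed cone, because all have positive utility. By Lemma 4.3, it has $O(T^{(d-2)/d})=O(W^\alpha)$ extreme rays.

Take all wide pairs and one narrow pair for each extreme ray. A user $u'$ who answers these as $\sigma$ does is positive on every extreme ray, and hence on every narrow vector. Thus $u'\cdot v_i>0$ for all $i$, and $u'$ induces $\sigma$. □

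**Summary and Analysis.** The certificate sizes are polynomial in $W$, so the search in Lemma 4.1 costs only a constant factor.

**Corollary 4.5.** *On any integer domain of size $W$,* MCIA *finds the full ranking, and hence a diverse top-k set, with $O(\min\{n,W^\alpha\})$ questions. On balanced domains this is asymptotically optimal for both tasks, even among randomized algorithms.*

*Proof.* There are at most $\min\{n,W\}$ distinct vectors. Apply Lemma 4.1 either with $t=\Theta(n)$, using all consecutive pairs, or with $t=\Theta(W^\alpha)$, using Theorem 4.4. In both cases the ratio of logarithms is $O(1)$. Lemma 3.1 gives the diverse top-k set, and Theorem 3.3 gives optimality. □

For fixed $d$ this algorithm runs in polynomial time. The $n^{O(d)}$ cells can be enumerated, and one question per facet of a cell is a smallest set that forces its ranking.

## 5 GENERAL CASE OF IDT

We now allow real attributes and solve Problem 2. Cover $[0,1]^d$ by $\lceil1/\rho\rceil^d$ cubes of side at most $\rho$, for a parameter $\rho\le1/2$. Choose one actual tuple in each occupied cube, and give its vector to every tuple in that cube. Questions show only the chosen tuples. This rounding changes the loss of any output by at most $2k\rho$.

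Fix a ranking $\sigma$ of the rounded data. Let $C\subseteq\mathcal U$ be the closure of its cell, and let $o$ be the centroid of $C$. Call a user *consistent* with a set of questions if she answers them as $\sigma$ does.

### 5.1 Two Auxiliary Lemmas

**Lemma 5.1.** *For any consecutive block of $\sigma$, there are $O(d\log(d/\rho))$ questions such that, for every consistent user, no vector of the block beats the first by more than $\rho$. Symmetrically, as many questions ensure that the last beats none by more than $\rho$. The constant is absolute.*

*Proof.* Let $z_0$ be the first vector. Scan the block in order while keeping a list $z_0,\dots,z_r$. Append the scanned vector $y$ if some $u\in\mathcal U$ with $u\cdot z_0\ge\dots\ge u\cdot z_r$ has $u\cdot y>u\cdot z_0+\rho$. The consecutive pairs of the final list have the required property.

To bound $r$, put $g_i=z_{i-1}-z_i$. Suppose that $2^r>(2r/\rho+1)^d$. Then two different subsets of the $g_i$ have sums within $\rho$ in every coordinate. Subtracting them gives

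$$e=g_s+\sum_{i<s}\xi_ig_i,\qquad\|e\|_\infty\le\rho,\qquad\xi_i\in\{-1,0,1\},$$

for some $s$. Therefore $z_0-z_s=e+\sum_{i<s}(1-\xi_i)g_i$. Every $u\in\mathcal U$ that respects the order of $z_0,\dots,z_{s-1}$ then has $u\cdot(z_0-z_s)\ge-\rho$. This contradicts the appending of $z_s$. So $2^r\le(2r/\rho+1)^d$, which gives the bound.

For the symmetric claim, reverse the block and replace each $y$ by $\mathbf 1-y$. □

**Lemma 5.2.** *For $0<\eta<1$ there are $O(\eta^{-(d-2)/2})$ questions such that every consistent user $u$ satisfies*

$$-u\cdot(p-q)\le\eta\;o\cdot(p-q)\quad\text{whenever }p\text{ precedes }q\text{ in }\sigma.\tag{4}$$

*For $\eta=d^2$, at most $d^2$ questions suffice.*

*Proof.* It is enough to confine $u$ to $o+(1+\eta)(C-o)$. Indeed, if $u=(1+\eta)u'-\eta o$ with $u'\in C$, then $u'\cdot(p-q)\ge0$ gives (4).

Put the origin at $o$, let $D=d-1$, and write $C=\{x\in\mathbb R^D:a\cdot x\le1\text{ for }a\in\mathcal A\}$. Each defining inequality is either a question or a facet of $\mathcal U$, and every user satisfies the latter. By linear programming duality, any inequality valid on $C$ follows from at most $D$ defining inequalities. Since the origin is the centroid, the Minkowski–Radon inequality gives $-C\subseteq DC$.

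For the first claim, note that $C\subseteq C-C\subseteq(D+1)C$. By John's theorem, we may assume that $C$ lies between two balls about the origin with radii $\Theta(1)$. Dudley's theorem [9] says that a convex body in the unit ball of $\mathbb R^D$ is contained in a polytope with $O(\zeta^{-(D-1)/2})$ facets at Hausdorff distance at most $\zeta$. Taking $\zeta=\Theta(\eta)$ places this polytope inside $(1+\eta)C$. Replace each of its facets by $D$ defining inequalities that imply it.

For the second claim, choose $a_1,\dots,a_D\in\mathcal A$ with the largest absolute determinant. By Cramer's rule, every $a\in\mathcal A$ is a combination of them with coefficients in $[-1,1]$. The inequalities $-a_i\cdot x\le D$ are valid on $C$. So $D+D^2\le d^2$ defining inequalities force $|a_i\cdot x|\le D$ for all $i$, and hence $x\in D^2C$. □

### 5.2 Certificates on Real Data

Cut $\sigma$ into $J$ consecutive blocks, called *bands*. Let $\omega_j$ be the difference in $o$-utility between the first and last vectors of band $j$. Let $k_j$ count the tuples of $S_\sigma$ in that band, and put $\Phi=\sum_jk_j\omega_j$.

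The certificate has three parts. The first confines inversions to single bands, up to a small error. The second makes inversions shallow. The third makes them rare. The resulting gains multiply.

**Lemma 5.3.** *Let $m\ge2$, and let $\eta$ be as in Lemma 5.2. The questions of that lemma, together with $O(Jd\log(d/\rho)+dm\log m)$ more, ensure that $S_\sigma$ loses at most $2k\rho+\eta\Phi/m$ on the rounded data for every consistent user. The constant is absolute.*

*Proof.* At each band boundary, ask about the two vectors adjacent to it. Also apply Lemma 5.1 to the last vector of the prefix before the boundary and to the first vector of the suffix after it. A consistent user $u$ then satisfies

$$u\cdot q\le u\cdot p+2\rho\quad\text{whenever }q\text{ lies in a later band than }p.\tag{5}$$

Next consider the consecutive pairs inside the bands. Give a pair in band $j$ with difference $v$ the weight $k_j\,o\cdot v$. The weights sum to $\Phi$.

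The sets of pairs with $u\cdot v<0$ form a range space of VC-dimension at most $d$. By the net theorem [4], some $O(dm\log m)$ pairs meet every such set of weight above $\Phi/m$. Ask about these pairs. For a consistent user, the pairs with $u\cdot v<0$ then have total weight at most $\Phi/m$.

Let $S$ be feasible. Match its $i$-th tuple $q$ with the $i$-th tuple $p$ of $S_\sigma$. By Lemma 3.1, $q$ comes no earlier than $p$. If $q$ lies in a later band, (5) bounds $u\cdot(q-p)$ by $2\rho$. If both lie in band $j$, telescoping and (4) give

$$u\cdot(q-p)\le\eta\sum_{v\text{ in band }j,\ u\cdot v<0}o\cdot v.$$

This case occurs at most $k_j$ times for band $j$. Summing over $i$ gives $f_u(S)-f_u(S_\sigma)\le2k\rho+\eta\Phi/m$. □

**Summary and Analysis.** We round the data and run *MCIA* with these certificates. On the original data the loss is at most

$$4k\rho+\eta\Phi/m.\tag{6}$$

**Theorem 5.4.** *Under any matroid constraint, there are deterministic algorithms that achieve*

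*(a) average regret $\varepsilon$ with $O(\varepsilon^{-\alpha}\log(1/\varepsilon))$ questions;*

*(b) regret ratio $\varepsilon$ with $O(\varepsilon^{-\alpha}\log^3(k/\varepsilon))$ questions;*

*(c) average regret $\varepsilon$ with $O(d^4\varepsilon^{-1/2}\log(d/\varepsilon))$ questions, where the constant does not depend on $d$.*

*Proof.* (a) Take $\rho=\varepsilon/8$, $m=\lceil(2/\varepsilon)^\alpha\rceil$ and $\eta=m^{-2/(d-2)}$. Lemma 5.2 then uses $O(m)$ questions. Form bands by cutting the range of $o\cdot p$ into intervals of length $1/m$. Then $J\le m$ and $\Phi\le k/m$, so (6) is at most

$$\varepsilon k/2+km^{-1/\alpha}\le\varepsilon k.$$

The certificates have size at most $t=\Theta(m\log(1/\varepsilon))$, and there are at most $(9/\varepsilon)^d$ distinct vectors. Lemma 4.1 gives $O(t)$ questions.

(b) Discard the tuples that belong to no feasible set. Rescale each attribute so that its largest sum over a feasible set is $1$, and reparametrize $u$ accordingly. This preserves answers and regret ratios. The tuples now lie in $(0,1]^d$, and $1/d\le f_u(S^*)\le1$ for all $u\in\mathcal U$. So a loss of $\varepsilon/d$ is acceptable.

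Take $\rho=\varepsilon/(8dk)$, $m=\lceil(12d/\varepsilon)^\alpha\rceil$ and $\eta=m^{-2/(d-2)}$. Form bands by cutting the range of $\ln(o\cdot p+1/k)$ into intervals of length $1/m$. Then $J\le m\ln(k+1)+1$.

The band containing $p$ has $\omega_j\le(2/m)(o\cdot p+1/k)$. After rounding, $f_o(S_\sigma)\le1+k\rho\le2$, and therefore $\Phi\le6/m$. So (6) is at most $\varepsilon/(2d)+6m^{-1/\alpha}\le\varepsilon/d$. The certificates have size $O(m\log^2(k/\varepsilon))$, and Lemma 4.1 adds a factor $O(\log(k/\varepsilon))$.

(c) Proceed as in (a), but with $\eta=d^2$ and $m=\lceil d\sqrt{2/\varepsilon}\,\rceil$. Then (6) is at most $\varepsilon k/2+d^2k/m^2\le\varepsilon k$. The certificates have size at most $t=\Theta(d^2\varepsilon^{-1/2}\log(d/\varepsilon))$. With at most $(9/\varepsilon)^d$ vectors, Lemma 4.1 adds a factor $O(d^2)$. All constants here are absolute. □

Combining Theorems 3.4 and 5.4 gives the following.

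**Corollary 5.5.** *For fixed $d\ge3$, the worst-case number of questions for average regret $\varepsilon$ is $\varepsilon^{-\alpha}$, up to a factor $O(\log(1/\varepsilon))$. For regret ratio $\varepsilon$ and $k\le\varepsilon^{-1}$, it is $\varepsilon^{-\alpha}$ up to a factor $O(\log^3(1/\varepsilon))$. Since $\alpha\to1/2$ as $d$ grows, the exponent in Theorem 5.4(c) is the smallest that is valid in all dimensions.*

## 6 CONCLUSION

With three or more scoring attributes and arbitrarily many disjoint groups, the worst-case cost of a diverse top-k set is polynomial, with exponent $\alpha=(d-2)/(2d-2)$. On a balanced integer domain it is $\Theta(\min\{n,W^\alpha\})$, the same as for the full ranking. On real data, average regret $\varepsilon$ costs $\varepsilon^{-\alpha}$ up to one logarithmic factor.

These results concern error-free answers and worst-case instances, and we have not evaluated the algorithms experimentally. Three questions remain open here: whether the logarithm in Theorem 5.4(a) is needed, what happens on unbalanced domains, and what the exact problem costs on integer data for a uniformly random user.
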